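# Computational limits of estimation in continuous-time structural failure time models under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural failure time models are difficult to fit, and the difficulty is usually attributed to artificial censoring. Yang, Pieper and Cools removed artificial censoring and obtained smooth, doubly robust estimating equations in continuous time. We show that an obstacle remains when time-varying covariates modify the treatment effect, and we determine its size. Let $p$ be the number of parameters, $\kappa$ a bound on the jump rate of the modifiers, and $\epsilon$ the order of the hazard of treatment discontinuation. We assume bounded failure hazards and acceleration factors, bounded non-collinear modifiers, a known treatment hazard and no censoring. On a class of stratified laws that the smooth equations identify well, $O(p\log p/\epsilon)$ subjects suffice for any fixed accuracy. In contrast, under the randomized exponential time hypothesis, with $\kappa$ and $1/\epsilon$ polynomial in $p$, every estimator that runs in subexponential time needs order $p\kappa/\epsilon$ subjects. Below this order, its worst-case risk over a family of randomized trials is essentially that of ignoring the data. The order is exact: we construct a doubly robust polynomial-time estimator with mean squared error $O\{p\kappa/(n\epsilon)\}$. In a two-parameter example, an estimating function of the same form has a variance smaller, by a factor exceeding $\kappa/2$, than that of the optimal estimator of Yang, Pieper and Cools.

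## 1 Introduction

Structural failure time models describe a treatment as speeding up or slowing down a patient's progress towards failure (Robins & Tsiatis, 1991; Robins, 1992; Lok, 2008). They let the speed depend on covariates measured after baseline, and their g-estimation does not call for a positive probability of each treatment at each time. They are nevertheless seldom used. One reason is that artificial censoring makes the estimating equations discontinuous and hard to solve (Joffe et al., 2012; Vansteelandt & Joffe, 2014).

Yang et al. (2020) addressed this problem for treatment discontinuation in continuous time. They replaced artificial censoring by weighting, restricted attention to estimating functions that are linear in the baseline failure time, and derived the optimal member of that class. Their equations are smooth and doubly robust, and they proposed to solve them by Newton–Raphson iteration. Wang et al. (2024) took the same route for intermittent treatment.

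Smoothness, however, does not ensure that the right root can be found. Battocchi et al. (2021) remarked that exhaustive search might be unavoidable for general structural nested mean models. Zhu (2018) proved that minimizing the non-smooth moment criterion of instrumental variable quantile regression is NP-hard. That result concerns one criterion and arbitrary data sets, and does not exclude a different estimator that is fast and accurate on data from the model. We know of no lower bound of this stronger kind for a structural nested model, and of no polynomial-time guarantee for a structural failure time model with many time-varying modifiers.

We prove such a lower bound and a matching guarantee. Suppose that the model has $p$ parameters, the modifiers jump at rate at most $\kappa$, and the known discontinuation hazard is of order $\epsilon$. Under the boundedness conditions of §2 and the stratification and identification conditions of §3.1, the numbers of subjects for a small fixed mean squared error are as follows.

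| Estimator | Number of subjects |
|---|---|
| Global fit of the equations of Yang et al. (2020) | $O(p\log p/\epsilon)$ suffice |
| Any subexponential-time estimator | $\Omega(p\kappa/\epsilon)$ are necessary |
| Proposed polynomial-time estimator | $O(p\kappa/\epsilon)$ suffice |

The second line assumes the randomized exponential time hypothesis and polynomial growth of $\kappa$ and $1/\epsilon$. It holds in randomized trials with no censoring, so neither confounding nor censoring causes it. The cause is that a rapidly changing modifier affects the failure time mainly through a time average of the acceleration factor. These averages can determine the parameter although recovering it from them is intractable. We also give conditional lower bounds for designs without positivity and for goodness-of-fit testing, a problem that Yang et al. (2020) left for future work.

Gaps between statistical and computational sample sizes are known in other models (Berthet & Rigollet, 2013; Zhang et al., 2014). The closest work in method is Blanc et al. (2025), who derived sharp gaps from the same hypothesis for specially constructed Boolean concept classes. From them we take the ideas of encoding a satisfying assignment by an error-correcting code, and of repeating a simulation until the simulated sample happens to be informative. Placing a constraint system in the sampling distribution goes back to Pitt & Valiant (1988), and using codes to make even weak approximation hard to Kumar & Sivakumar (1999). Our contributions are the continuous-time mechanism that hides the solution, the bound on how quickly the solution is revealed, and an estimator that matches this bound.

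## 2 Notation, models, and assumptions

### 2.1 Notation

There are $n\geq2$ independent subjects with a common law. Each starts on treatment and may stop it permanently. Let $T$ be the failure time, $V$ the earlier of discontinuation and failure, and $\Gamma=I(V<T)$. Let $L_t$ be the covariate process, and let $Z_t=\{1,g(L_t)^{\mathrm T}\}^{\mathrm T}\in\mathbb R^p$, with $p\geq2$, be the vector of effect modifiers. Write $\mathcal F_t$ for the history of covariates, treatment and failure status through time $t$. Hazards and intensities refer to this filtration.

Let $N_V(t)=I(V\leq t,\Gamma=1)$ and $Y_V(t)=I(V\geq t)$. With $\lambda_V(t)$ the hazard of discontinuation, put $M_V(t)=N_V(t)-\int_0^t\lambda_V(u)Y_V(u)\,\mathrm du$. We write $P_n$ for the sample average, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{KL}$ for the Kullback–Leibler divergence. There is no censoring except in Remark 1.

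### 2.2 Structural failure time model

Define
$$
U(\psi)=\int_0^V\exp(\psi^{\mathrm T}Z_u)\,\mathrm du+T-V. \tag{1}
$$
The model states that $U(\psi^*)$ has the same conditional distribution, given the past, as the failure time without treatment. Yang et al. (2020) combine the model with no unmeasured confounding to obtain the following condition, which we take as our starting point.

**Assumption 1 (Model and no unmeasured confounding).** For some $\psi^*$ in a known closed box $\Psi$, the process $M_V$ is a martingale with respect to $\mathcal F_t\vee\sigma\{U(\psi^*)\}$.

**Assumption 2 (Regularity).** For known $B\geq1$, $\kappa\geq1$ and $0<\epsilon\leq1$:

(i) $\epsilon/B\leq\lambda_V(t)\leq B\epsilon$, and the failure hazard lies in $[1/B,B]$ both on and off treatment;

(ii) $Z_t$ is a right-continuous step function whose jumps before $V$ have intensity at most $\kappa$;

(iii) $\|Z_t\|^2\leq Bp$, $|\psi^{\mathrm T}Z_t|\leq B$ for all $\psi\in\Psi$, and the eigenvalues of $\Sigma=E\int_0^VZ_tZ_t^{\mathrm T}\,\mathrm dt$ are at least $1/B$.

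Thus a lifetime is of order one, and $\kappa$ bounds the order of the number of covariate changes in a lifetime. It is large when events are rare and markers are volatile. The assumption also bounds $\Psi$, because $\|\psi\|^2/B\leq\psi^{\mathrm T}\Sigma\psi\leq B^3$.

Let $\mathcal P_0$ be the class of laws satisfying Assumptions 1 and 2. We fix $B$, and $C$ denotes a constant depending only on $B$. Upper bounds hold for any box allowed by Assumption 2. In lower bounds, $B$ exceeds an absolute constant and
$$
\Psi=[-1,1]\times[-d^{-1/2},d^{-1/2}]^d,\qquad d=p-1.
$$
Except where a working model is used in its place, $\lambda_V$ is known, and it and its integral can be evaluated in polynomial time.

### 2.3 Model of computation

When we bound running time, an estimator is a randomized Turing machine, the same for all $p$. It reads the binary digits of the covariate values and of the durations between recorded events. A 3-CNF formula is a conjunction of clauses, each a disjunction of at most three Boolean variables or their negations.

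**Assumption H (Randomized exponential time hypothesis).** For some $s_0>0$, no randomized algorithm with error probability at most $1/3$ decides satisfiability of 3-CNF formulas on $N$ variables in time $O(2^{s_0N})$.

The results of §3 do not use this assumption.

## 3 Semiparametric estimation

### 3.1 The linear class

The estimating functions of Yang et al. (2020) are
$$
G(\psi)=\int_0^\infty c_u\left[U(\psi)-E\{U(\psi)\mid\mathcal F_{u-}\}\right]\mathrm dM_V(u), \tag{2}
$$
where $c_u$ is predictable. Since $\lambda_V$ is known, the conditional mean may be replaced by zero without bias. We first describe a setting in which this class performs well however large $\kappa$ is.

**Assumption 3 (Strata).** A baseline covariate $X$ takes $m\leq Bp$ values, each with probability at most $B/p$. Within each stratum, $Z_t$ takes at most $B$ values.

The choice $c_u=I(X=j,u\leq1)$ gives $G_j(\psi)=I(X=j)U(\psi)M_V(1)$. Let $\mathcal P_1$ consist of the laws that satisfy Assumptions 1–3 and
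$$
\max_j|E\{G_j(\psi)\}|\geq\frac{\epsilon}{Bp}\|\psi-\psi^*\|\qquad(\psi\in\Psi). \tag{3}
$$
Condition (3) says that the population equations have a single, well-separated root. The factor $\epsilon/p$ is their natural scale. Let $\widetilde\psi$ minimize $\max_j|P_nG_j(\psi)|$ over $\Psi$.

**Theorem 1.** *For every law in $\mathcal P_1$,*
$$
E\|\widetilde\psi-\psi^*\|^2\leq C\,\frac{p\log p}{n\epsilon}.
$$

All proofs are in the supplementary material.

### 3.2 A polynomial-time doubly robust estimator

For $t\leq V$, let $R_t(\psi)=U(\psi)-\int_0^t\exp(\psi^{\mathrm T}Z_u)\,\mathrm du$ be the remaining baseline time. For $\rho\geq1$, consider
$$
W(\psi)=\rho\int_0^\infty Z_{t-}\left\{e^{-\rho R_t(\psi)}-\mu_t\right\}\left\{\frac{\mathrm dN_V(t)}{\widetilde\lambda_t}-Y_V(t)\,\mathrm dt\right\}. \tag{4}
$$
Here $\widetilde\lambda_t$ is a working model for $\lambda_V(t)$, and $\mu_t$ is a working model for $\mu_t^*=E\{e^{-\rho R_t(\psi^*)}\mid\mathcal F_{t-}\}$. They are fixed predictable functions of the history, free of $\psi$, with $\epsilon/B\leq\widetilde\lambda_t\leq B\epsilon$ and $0\leq\mu_t\leq Be^B/\rho$. The true functions obey these bounds.

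With both models correct, (4) is of the general form in Theorem 1 of Yang et al. (2020), but it lies outside the class (2). It concentrates on failures that occur before the modifier is likely to change. Van den Berg et al. (2020) also use hazards just after a change of treatment, for the different purpose of identification. Here the concentration makes $E\{W(\psi)\}$ strongly monotone on all of $\Psi$, so that stochastic approximation applies (Robbins & Monro, 1951; Juditsky & Nemirovski, 2019). With constants $K$ and $\gamma$, the algorithm is as follows.

**Step 1.** Set $\rho=K\kappa$ and choose any $\psi^{(1)}\in\Psi$.

**Step 2.** For $i=1,\ldots,n$, let $\psi^{(i+1)}$ be the projection onto $\Psi$ of $\psi^{(i)}-2W_i(\psi^{(i)})/(\gamma i)$, where $W_i$ is (4) for subject $i$.

**Step 3.** Report $\widehat\psi=\psi^{(n+1)}$.

**Theorem 2 (Double robustness and global convergence).** *There are $K$ and $\gamma>0$, depending only on $B$, such that under Assumptions 1 and 2,*
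$$
E\|\widehat\psi-\psi^*\|^2\leq C\left(\frac{p\kappa}{n\epsilon}+\|\beta\|^2\right),\qquad
\beta=\rho\,E\int_0^VZ_t(\mu_t^*-\mu_t)\left\{\frac{\lambda_V(t)}{\widetilde\lambda_t}-1\right\}\mathrm dt.
$$
*In particular, $\beta=0$ if either working model is correct. Apart from evaluating and integrating the working models, the algorithm uses an expected $O(np\kappa)$ arithmetic operations and exponentials.*

When $\lambda_V$ is known, we take $\widetilde\lambda_t=\lambda_V(t)$ and $\mu_t=0$. No estimator then has a better rate over $\mathcal P_0$, whatever its running time.

**Theorem 3.** *With $\lambda_V$ known, and up to factors depending only on $B$,*
$$
\inf_{\check\psi}\sup_{\mathcal P_0}E\|\check\psi-\psi^*\|^2\asymp\min\left(1,\frac{p\kappa}{n\epsilon}\right).
$$

Leaving the linear class can help even when $p=2$.

**Proposition 1.** *Let $Z_t=(1,\xi_t)^{\mathrm T}$, where $\xi_t$ is a fair random sign, drawn afresh at the points of a Poisson process of rate $\kappa$. Let the failure and discontinuation times be exponential with rates $1$ and $\epsilon$, independent of each other and of $\xi$, so that $\psi^*=0$. The smallest sandwich variance for $\psi_2^*$ in the class (2) is*
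$$
(1+\epsilon)(1+\kappa+\epsilon)^2/\epsilon.
$$
*For (4), with $\rho=\kappa+\epsilon$ and correct working models, the sandwich variance is*
$$
(1+\epsilon)(1+2\kappa+2\epsilon)/\epsilon.
$$
*The ratio of the two exceeds $\kappa/2$.*

**Remark 1.** Suppose that censoring is ignorable, and that the conditional probability of remaining uncensored is known and at least $\delta_C>0$. Inverse probability weighting leaves the means of $G_j$ and $W$ unchanged, and multiplies their $r$th absolute moments by at most $\delta_C^{1-r}$. Theorems 1 and 2 then hold with constants that also depend on $\delta_C$.

## 4 Computational lower bounds

### 4.1 A family of randomized trials

On $\mathcal P_1$, Theorem 1 improves on Theorem 2 by a factor of order $\kappa/\log p$. We now construct laws in $\mathcal P_1$ for which the corresponding saving in sample size cannot be realized quickly.

Consider $d$ unknown signs $y_1,\ldots,y_d$. A *literal* is $y_i$ or $-y_i$. A *constraint* is a list of two or three distinct literals, and it is satisfied when exactly one of them equals $+1$. A *design* $D$ consists of the $d$ trivial constraints $(y_i,-y_i)$ and at most $d$ further constraints. A *solution* is a sign vector that satisfies all of them.

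Each constraint defines a stratum. The possible values of the modifier in that stratum correspond to its literals, with $\pm y_i$ represented by $(1,\pm d^{1/2}e_i^{\mathrm T})^{\mathrm T}$ and $e_i$ the $i$th unit vector. We add one reference stratum, in which the only value is $(1,0,\ldots,0)^{\mathrm T}$. Hence $p\leq m\leq2d+1$.

Define the law $P_{D,\psi}$ as follows. Draw $X$ uniformly from the strata. Draw $S_t$ uniformly from the values for stratum $X$ at time zero, and afresh at the points of a Poisson process of rate $\kappa$. Independently, draw exponential variables $T_1$ and $V_1$ with rates $1$ and $\epsilon$. The observed data are $X$ and
$$
V=\min(T_1,V_1),\qquad Z_t=S_{\min(t,V)},\qquad T=V+\int_V^{T_1}\exp(\psi^{\mathrm T}S_u)\,\mathrm du. \tag{5}
$$
This is a rank-preserving structural failure time model with completely randomized discontinuation.

For a sign vector $y$, let $\psi_y=(0,d^{-1/2}y^{\mathrm T}\log2)^{\mathrm T}$, so that $\|\psi_y\|=\log2$. Under $\psi_y$, a literal equal to $+1$ has acceleration factor $2$, and a literal equal to $-1$ has factor $1/2$. If $y$ is a solution, the average factor in stratum $j$ is
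$$
\bar\theta_j=\begin{cases}5/4,&\text{for a constraint with two literals},\\ 1,&\text{for a constraint with three literals, and for the reference stratum}.\end{cases}
$$
These numbers can be written down without solving $D$. Let $Q_D$ be the law obtained from (5) by instead drawing $T-V$, for a subject who discontinues, from the exponential distribution with mean $\bar\theta_X$. It can be simulated from $D$ alone.

**Proposition 2.** *For every design $D$, the following hold.*

*(i) For every sign vector $y$ and $0\leq a\leq1$, the law $P_{D,a\psi_y}$ satisfies Assumptions 1–3 with $\psi^*=a\psi_y$. The law $Q_D$ satisfies Assumptions 2 and 3.*

*(ii) If $y$ is a solution, then $\mathrm{KL}(P_{D,\psi_y},Q_D)\leq27\epsilon/\kappa$.*

*(iii) If $y$ is the only solution, then $P_{D,\psi_y}\in\mathcal P_1$. If there is no solution, then under $Q_D$,*
$$
\min_{\psi\in\Psi}\max_j|E\{G_j(\psi)\}|\geq\frac{\epsilon}{Bp}. \tag{6}
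$$

Part (ii) is where continuous time enters. Just after discontinuation the failure hazard is $\exp(-\psi_y^{\mathrm T}Z_V)$, which depends on one sign of $y$. Within a time of order $1/\kappa$ it relaxes to nearly $1/\bar\theta_X$. In effect, only about $n\epsilon/\kappa$ subjects say anything about $y$ beyond the constraints themselves.

### 4.2 The sample size threshold

Let $\mathcal H_p\subset\mathcal P_1$ be the set of laws $P_{D,\psi_y}$ for which $y$ is the only solution of $D$. In the lower bounds below, $\kappa$ and $1/\epsilon$ are integer functions of $p$, bounded by a polynomial and computable in time polynomial in $p$.

**Theorem 4 (Computational threshold).** *Under Assumption H, for every $\eta\in(0,1)$ there is $c>0$ with the following property. Any estimator $\check\psi$ that takes at most $2^{cp}$ steps on $n=\lfloor cp\kappa/\epsilon\rfloor$ subjects satisfies*
$$
\sup_{\mathcal H_p}E\|\check\psi-\psi^*\|^2>(1-\eta)(\log2)^2
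$$
*for infinitely many $p$. This holds even if the estimator is given $D$, $\kappa$ and $\epsilon$.*

The constant estimator zero has risk $(\log2)^2$ on $\mathcal H_p$. Below the threshold, therefore, a fast method cannot guarantee to remove even a fraction $\eta$ of that risk. By Theorem 2, a sufficiently large multiple of $p\kappa/\epsilon$ subjects gives any fixed accuracy in polynomial time.

For example, let $\epsilon=1$ and $\kappa=p^3$. With $n=p^2$, the risk of $\widetilde\psi$ tends to zero uniformly on $\mathcal P_1$. Under Assumption H, a polynomial-time estimator needs order $p^4$ subjects. The bound covers Newton–Raphson iteration for (2) or any other equations, with any instruments and starting values, provided that the whole computation takes subexponential time.

### 4.3 Positivity and goodness of fit

Without a lower bound on $\lambda_V$, g-estimation can remain statistically accurate while no polynomial sample size makes it tractable. One change in the modifier is enough.

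**Theorem 5.** *For each $p$ there is a family of laws satisfying Assumptions 1 and 3, with $\|\psi^*\|=\log2$, $\lambda_V(t)=I(t<1)$ and at most one jump of $Z_t$, on which $E\|\widetilde\psi-\psi^*\|^2\leq Cp\log p/n$. Under Assumption H, the conclusion of Theorem 4 holds for this family with $n=p^k$, for every fixed integer $k\geq1$.*

Yang et al. (2020) suggested checking the treatment effect model through over-identifying restrictions. Among laws that satisfy Assumptions 2 and 3, consider testing Assumption 1 against the alternative (6). Call a test *accurate* if both of its worst-case error probabilities are at most $1/4$. The condition $\mathrm{NP}\not\subseteq\mathrm{BPP}$ below says that satisfiability has no randomized polynomial-time algorithm, and is implied by Assumption H.

**Theorem 6.** *An accurate over-identification test exists if $n\geq Cp\log p/\epsilon$. An accurate test that runs in time polynomial in the size of the data exists if $n\geq Cp^2\kappa/\epsilon$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time test on $n=\lfloor\kappa/(1000\epsilon)\rfloor$ subjects is accurate for all large $p$.*

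## 5 Discussion

Removing artificial censoring removes only one source of computational difficulty. Under our assumptions, time-varying effect modification is a second source, and the number of subjects needed to overcome it is proportional to the rate at which the modifiers change. Theorem 4 is a worst-case statement for growing $p$, and does not say that root finding fails in an application with a few parameters. For such applications, $\widehat\psi$ supplies a root-$n$ consistent starting value, and Proposition 1 shows that nonlinear functions of $U(\psi)$ can be much more efficient than linear ones.

Several questions remain. First, we have not optimized the constants, which grow quickly with $B$. Second, Theorem 6 determines the polynomial-time sample size for testing only up to a factor $p^2$. Third, Assumption 2 excludes modifiers with diffusion paths and changes at prescheduled visits, for which a different measure of volatility is needed.

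---

# Supplementary Material

## S1 A lemma

**Lemma S1.** *Let $\theta\in[1,2]$, $\pi\in[0,1]$ and $\kappa\geq1$. Let $\Theta_u\in\{\theta,1/\theta\}$ start from either value and be redrawn at rate $\kappa$, each draw giving $\theta$ with probability $\pi$. For an independent unit exponential variable $T_1$, let $R=\int_0^{T_1}\Theta_u\,\mathrm du$. Put $\bar\theta=\pi\theta+(1-\pi)/\theta$ and $\delta=\theta-1/\theta$. Then the hazard of $R$ lies in $[1/2,2]$, and*
$$
\mathrm{KL}(\text{law of }R,\ \text{exponential law with mean }\bar\theta)\leq12\delta^2/\kappa.
$$

*Proof.* The case $\theta=1$ is immediate. Otherwise, on the clock $r=\int_0^u\Theta_v\,\mathrm dv$, the process is a two-state Markov chain killed at time $R$. In the high state, it is killed at rate $1/\theta$ and switches at rate $\kappa(1-\pi)/\theta$. In the low state, these rates are $\theta$ and $\kappa\pi\theta$.

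Let $q(r)$ be the probability of the high state given $R>r$. The hazard of $R$ is $\alpha(r)=\theta-\delta q(r)\in[1/\theta,\theta]$. The forward equation gives
$$
q'=\kappa\pi\theta(1-q)-\kappa(1-\pi)q/\theta+q(\alpha-1/\theta)=-\kappa\bar\theta(q-\bar q)+\delta q(1-q),
$$
where $\bar q=\pi\theta/\bar\theta\in[0,1]$. Direct calculation shows that $\theta-\delta\bar q=1/\bar\theta$. Since $\bar\theta\geq1/2$ and $0\leq\delta q(1-q)\leq3/8$, variation of constants yields
$$
|\alpha(r)-1/\bar\theta|=\delta|q(r)-\bar q|\leq\delta(e^{-\kappa r/2}+1/\kappa).
$$
Using $x\log x-x+1\leq(x-1)^2$, $\bar\theta\leq2$ and $P(R>r)\leq e^{-r/2}$, we bound the divergence by
$$
\int_0^\infty P(R>r)\{\alpha\log(\alpha\bar\theta)-\alpha+1/\bar\theta\}\,\mathrm dr\leq4\delta^2\int_0^\infty e^{-r/2}(e^{-\kappa r}+\kappa^{-2})\,\mathrm dr\leq\frac{12\delta^2}{\kappa}.\qquad\square
$$

## S2 Proof of Theorem 1

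Because $\Psi$ is bounded, we may assume that $n\geq p\log p/\epsilon$. Let
$$
\Delta_n=\max_j\sup_{\psi\in\Psi}|P_nG_j(\psi)-E\{G_j(\psi)\}|.
$$
In stratum $j$, $U(\psi)$ is a linear combination of at most $B+1$ durations, namely $T-V$ and the times spent on treatment at each value of $Z$. The coefficients are non-random and at most $e^B$. Thus $\Delta_n$ is at most $C$ times the largest of at most $Cp$ absolute centred averages. Each average is of a variable $H$ with $|H|\leq I(X=j)T|M_V(1)|$.

For an integer $r\geq1$, we have $|M_V(1)|^r\leq N_V(1)+(B\epsilon)^r$ and $P\{N_V(1)=1\mid X\}\leq B\epsilon$. The lower bound on the failure hazard gives $E(T^r\mid X)\leq r!B^r$ and $E\{(T-V)^r\mid\mathcal F_V\}\leq r!B^r$. Since $V\leq1$ when $N_V(1)=1$,
$$
E\{I(X=j)T^r|M_V(1)|^r\}\leq r!\,C^r\epsilon/p. \tag{S1}
$$
By Bernstein's inequality, each centred average exceeds $C[\{\epsilon x/(pn)\}^{1/2}+x/n]$ in absolute value with probability at most $2e^{-x}$. A union bound and integration over $x$ give
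$$
E(\Delta_n^2)\leq C\left\{\frac{\epsilon\log p}{pn}+\frac{(\log p)^2}{n^2}\right\}\leq C\,\frac{\epsilon\log p}{pn}. \tag{S2}
$$
This bound does not use Assumption 1.

Under Assumption 1, $E\{G_j(\psi^*)\}=0$. By the definition of $\widetilde\psi$, the function $\max_j|E\{G_j(\psi)\}|$ is at most $2\Delta_n$ at $\psi=\widetilde\psi$. By (3), $\|\widetilde\psi-\psi^*\|\leq2Bp\Delta_n/\epsilon$, and (S2) completes the proof. $\square$

## S3 Proof of Theorem 2

Write $b=e^B$, so that $(T-t)/b\leq R_t(\psi)\leq b(T-t)$ for $t\leq V$. Given the past, the residual lifetime lies stochastically between exponential variables with rates $B$ and $1/B$. Hence, on $\{T>s\}$ and for $v>0$,
$$
\frac1{1+Bv}\leq E\{e^{-v(T-s)}\mid\mathcal F_s\}\leq\frac Bv. \tag{S3}
$$
The same holds at the stopping time $V$ on $\{\Gamma=1\}$.

*Mean at $\psi^*$.* The integrator in (4) equals
$$
\mathrm dM_V(t)/\widetilde\lambda_t+\{\lambda_V(t)/\widetilde\lambda_t-1\}Y_V(t)\,\mathrm dt.
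$$
At $\psi^*$, the integrand is bounded on $[0,V]$ and predictable for the filtration in Assumption 1. The first part therefore has mean zero. Conditioning the second on $\mathcal F_{t-}$ gives $E\{W(\psi^*)\}=\beta$.

*Monotonicity.* The jump term of (4) is free of $\psi$, because $R_V(\psi)=T-V$. Fix $a\in\mathbb R^p$, and put $x_t=a^{\mathrm T}Z_t$ and $A=a^{\mathrm T}\Sigma a$. Let $J(\psi)=\partial E\{W(\psi)\}/\partial\psi^{\mathrm T}$. The derivative of $W$ is dominated by a multiple of $V^2$, so
$$
a^{\mathrm T}J(\psi)a=E\iint_{0<t<s<V}x_tx_s\,k(t,s)\,\mathrm ds\,\mathrm dt,\qquad k(t,s)=\rho^2E\{e^{\psi^{\mathrm T}Z_s-\rho R_t(\psi)}\mid\mathcal F_s\}.
$$
By (S3), on $\{V>s\}$,
$$
\frac{\rho}{2Bb^2}e^{-\rho b(s-t)}\leq k(t,s)\leq Bb^2\rho\,e^{-\rho(s-t)/b}.
$$
Let $I_{ts}$ indicate that $Z$ jumps in $(t,s]$. For any $\zeta>0$,
$$
x_tx_s\geq x_t^2(1-I_{ts})-\frac{x_t^2I_{ts}}{2\zeta}-\frac{\zeta x_s^2}{2}. \tag{S4}
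$$
Suppose that $\rho\geq\kappa+2B$. On $\{V>t\}$, Assumption 2 gives
$$
P(V>s,I_{ts}=0\mid\mathcal F_t)\geq e^{-\rho(s-t)},\qquad P(V>s,I_{ts}=1\mid\mathcal F_t)\leq\kappa(s-t).
$$
Insert the bounds for $k$. Integrate the first two terms of (S4) over $s$ after conditioning on $\mathcal F_t$, and integrate the third over $t$. This yields
$$
a^{\mathrm T}J(\psi)a\geq A\left\{\frac1{2Bb^2(b+1)}-\frac{Bb^4\kappa}{2\zeta\rho}-\frac{\zeta Bb^3}2\right\}.
$$
Take $\rho=K\kappa$, $\zeta=K^{-1/2}$ and $K=\{4B^2b^6(b+1)\}^2$, which also ensures that $\rho\geq\kappa+2B$. Since $A\geq\|a\|^2/B$, we obtain
$$
a^{\mathrm T}J(\psi)a\geq\gamma\|a\|^2\quad(\psi\in\Psi),\qquad\gamma=\{4B^2b^2(b+1)\}^{-1}.
$$
Integration along the segment from $\psi^*$ to $\psi$ gives
$$
(\psi-\psi^*)^{\mathrm T}E\{W(\psi)\}\geq\gamma\|\psi-\psi^*\|^2-\|\beta\|\,\|\psi-\psi^*\|\geq\frac\gamma2\|\psi-\psi^*\|^2-\frac{\|\beta\|^2}{2\gamma}. \tag{S5}
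$$

*Second moment.* We have $P(\Gamma=1)\leq B\epsilon E(V)\leq B^2\epsilon$. By (S3), the jump term of (4) has second moment at most
$$
\rho^2Bp\,(B/\epsilon)^2B^2\epsilon\,\{B/(2\rho)+(Bb/\rho)^2\}\leq Cp\rho/\epsilon.
$$
The remaining term has norm at most $(Bp)^{1/2}(b+BbV)$. Hence $E\|W(\psi)\|^2\leq M$ on $\Psi$, where $M=Cp\kappa/\epsilon$.

*Recursion.* Put $v_i=E\|\psi^{(i)}-\psi^*\|^2-\|\beta\|^2/\gamma^2$. Projection does not increase the distance to $\psi^*$, and subject $i$ is independent of $\psi^{(i)}$. By (S5),
$$
v_{i+1}\leq(1-2/i)v_i+4M/(\gamma^2i^2).
$$
Multiplying by $i(i-1)$ and summing over $2\leq i\leq n$ gives $v_{n+1}\leq4M/(\gamma^2n)$, which is the risk bound.

*Cost.* On an interval $[t_0,t_1)\subset[0,V]$ where $Z_t=z$,
$$
\rho\int_{t_0}^{t_1}e^{-\rho R_t(\psi)}\,\mathrm dt=e^{-\psi^{\mathrm T}z}\{e^{-\rho R_{t_1}(\psi)}-e^{-\rho R_{t_0}(\psi)}\}.
$$
One backward pass thus evaluates $W$ in $O(p)$ operations per interval, and a subject has on average at most $1+B\kappa$ intervals. A rounding error of norm $n^{-2}$ in each update adds at most $Cn^{-2}$ to the recursion. Polynomially many digits therefore suffice. $\square$

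## S4 Proof of Theorem 3

The upper bound follows from Theorem 2 and the boundedness of $\Psi$. For the lower bound, let $D$ contain only the trivial constraints, so that $m=p$. The laws $P_{D,a\psi_y}$ belong to $\mathcal P_0$ by Proposition 2(i), proved in §S6.

Changing one sign $y_i$ changes only the conditional law of $T-V$ for subjects who discontinue in stratum $i$, an event of probability at most $\epsilon/p$. Apply Lemma S1 with $\theta=2^a$, $\pi=1/2$ and $\delta\leq3a/2$. Both conditional laws are within divergence $27a^2/\kappa$ of the same exponential law.

The squared Hellinger distance $\int(f^{1/2}-g^{1/2})^2$ is at most the divergence. By the triangle inequality and subadditivity over subjects, it is at most $108na^2\epsilon/(p\kappa)$ between the two laws of the sample. With $a^2=\min\{1,p\kappa/(432n\epsilon)\}$, their total variation distance is at most $1/2$.

We finish by Assouad's argument. The squared errors of an estimate of the corresponding coordinate under its two values sum to at least $2a^2(\log2)^2/d$. Its risk averaged over $y$ is therefore at least $a^2(\log2)^2/(2d)$. Summing over the $d$ coordinates gives the bound. $\square$

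## S5 Proof of Proposition 1

For $u\leq V$, we have $\mathrm{var}\{U(0)\mid\mathcal F_{u-}\}=1$ and
$$
h_u=E\left(\int_u^VZ_s\,\mathrm ds\ \Big|\ \mathcal F_{u-}\right)=\left(\frac1{1+\epsilon},\frac{\xi_{u-}}{1+\epsilon+\kappa}\right)^{\mathrm T}.
$$
The derivative at zero of the bracket in (2) is $\int_u^VZ_s\,\mathrm ds-h_u$. Its first term vanishes at the jump of $N_V$, and its second is predictable. The mean derivative and the variance of (2) are therefore
$$
J=-\epsilon E\int_0^Vc_uh_u^{\mathrm T}\,\mathrm du,\qquad\Omega=\epsilon E\int_0^Vc_uc_u^{\mathrm T}\,\mathrm du.
$$
By the matrix Cauchy–Schwarz inequality, $J^{\mathrm T}\Omega^{-1}J\leq\epsilon E\int_0^Vh_uh_u^{\mathrm T}\,\mathrm du$, with equality for $c_u=h_u$. The last matrix is diagonal, with second entry $\epsilon/\{(1+\epsilon)(1+\epsilon+\kappa)^2\}$. This proves the first formula.

For (4), the conditional variance of $e^{-\rho R_t(0)}$ is $\rho^2/\{(1+2\rho)(1+\rho)^2\}$. Thus the variance of $W(0)$ is diagonal, with entries
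$$
\frac{\rho^4}{\epsilon(1+\epsilon)(1+2\rho)(1+\rho)^2}.
$$
In the notation of §S3, $k(t,s)=\rho^2e^{-\rho(s-t)}/(1+\rho)$. Also, $P(V>s)=e^{-(1+\epsilon)s}$ and $E(\xi_t\xi_s)=e^{-\kappa(s-t)}$. Hence $J(0)$ is diagonal, with second entry
$$
\frac{\rho^2}{(1+\epsilon)(1+\rho)(1+\epsilon+\kappa+\rho)}.
$$
For $\rho=\kappa+\epsilon$, the sandwich variance is $(1+\epsilon)(1+2\rho)/\epsilon$. The ratio is $(1+\rho)^2/(1+2\rho)>\rho/2$. $\square$

## S6 Proof of Proposition 2

(i) Under (5), $U(\psi)=\int_0^{T_1}\exp(\psi^{\mathrm T}S_u)\,\mathrm du$ is a function of $(X,S,T_1)$, which is independent of $V_1$. Thus $M_V$, with $\lambda_V=\epsilon$, remains a martingale when $(X,S,T_1)$ is revealed at time zero. This implies Assumption 1.

The failure hazard is $1$ on treatment. Given the observed past at discontinuation, $T-V$ has the law in Lemma S1, started from $\exp(\psi^{\mathrm T}Z_V)$. Its hazard therefore lies in $[1/2,2]$, as it does under $Q_D$. Moreover, $\|Z_t\|^2\leq p$ and $|\psi^{\mathrm T}Z_t|\leq2$ on $\Psi$. The trivial constraints alone show that the eigenvalues of $\Sigma$ are at least $d/\{m(1+\epsilon)\}\geq1/6$. The other conditions hold by construction.

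(ii) The two laws differ only in the conditional law of $T-V$ on $\{\Gamma=1\}$, an event of probability at most $\epsilon$. They agree in the reference stratum. In the other strata, apply Lemma S1 with $\theta=2$, $\delta=3/2$ and $\pi\in\{1/2,1/3\}$.

(iii) Let $a_j(\psi)$ be the average of $\exp(\psi^{\mathrm T}z)$ over the values $z$ for stratum $j$. Under $Q_D$, and under $P_{D,\psi_y}$ for a solution $y$,
$$
E\{U(\psi)\mid X=j,V,\Gamma\}=a_j(\psi)V+\bar\theta_j\Gamma.
$$
The variables $X$, $V$ and $\Gamma$ are independent, $V$ is exponential with rate $1+\epsilon$, and $P(\Gamma=1)=\epsilon/(1+\epsilon)$. Since $M_V(1)=\Gamma I(V\leq1)-\epsilon\min(V,1)$, integration gives
$$
E\{\Gamma M_V(1)\}=-E\{VM_V(1)\}=\frac{\epsilon(1-e^{-1-\epsilon})}{(1+\epsilon)^2}\geq\frac\epsilon7.
$$
With $\Delta(\psi)=\max_j|a_j(\psi)-\bar\theta_j|$, it follows that
$$
\max_j|E\{G_j(\psi)\}|\geq\epsilon\Delta(\psi)/(14p). \tag{S6}
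$$

In the rest of this proof, $C$ is an absolute constant. Write $\psi=(\psi_1,d^{-1/2}w^{\mathrm T})^{\mathrm T}\in\Psi$, and let $y'$ be the vector of signs of $w$, with the sign of zero taken as $+1$. The reference stratum gives $|e^{\psi_1}-1|\leq\Delta(\psi)$, so $|\psi_1|\leq C\Delta(\psi)$. The $i$th trivial constraint gives $|e^{\psi_1}\cosh w_i-5/4|\leq\Delta(\psi)$, so $|\cosh w_i-\cosh(\log2)|\leq C\Delta(\psi)$.

By convexity, every secant of $\cosh$ between $\log2$ and another point of $[0,\infty)$ has slope at least $1/(4\log2)$. Hence $|w_i-y_i'\log2|\leq C\Delta(\psi)$ for all $i$, and so
$$
\|\psi-\psi_{y'}\|\leq C\Delta(\psi),\qquad\Delta(\psi_{y'})\leq C\Delta(\psi). \tag{S7}
$$
If $y'$ violates a constraint, the average factor in that stratum differs from $\bar\theta_j$ by at least $1/2$. Then $\Delta(\psi)\geq1/(2C)$. When there is no solution, this and (S6) prove (6).

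When $y$ is the only solution, either $y'=y$ and (S7) applies, or $\Delta(\psi)\geq1/(2C)$ while $\|\psi-\psi_y\|\leq3$. In both cases $\|\psi-\psi_y\|\leq6C\Delta(\psi)$, and (S6) proves (3). $\square$

## S7 Proof of Theorem 4

We use two published results.

(a) If for every $\delta>0$ a randomized $O(2^{\delta N})$-time algorithm decides satisfiability of 3-CNF formulas that have at most one satisfying assignment, then the same is true for all 3-CNF formulas (Calabro et al., 2008).

(b) For every $\delta>0$, a 3-CNF formula on $N$ variables can be written, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ 3-CNF formulas on the same variables, each with $O_\delta(N)$ clauses (Impagliazzo et al., 2001).

Consider randomized algorithms that, given a 3-CNF formula with exactly one satisfying assignment, find it with probability at least $1/2$. Let $s$ be the infimum of the $s'$ for which such an algorithm runs in time $2^{s'N}\mathrm{poly}(N)$. An assignment can be verified, so (a) and Assumption H give $0<s\leq1$.

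We prove the theorem with $2\eta$ in place of $\eta$, where $\eta<1/2$ may be taken rational. Set $\delta=s\eta/32$ and $H=1+\lceil64/\eta^2\rceil$. Choose an integer $\ell$ with $(H+1)^{1/\ell}\leq2^\delta$, and an algorithm $\mathcal A$ of the above kind with exponent $s+\delta$. The constant $c$ is chosen in Step 2.

Suppose that an estimator has risk at most $(1-2\eta)(\log2)^2$ on $\mathcal H_p$ for all large $p$. We construct an algorithm whose exponent is smaller than $s$. Let the input formula have the unique satisfying assignment $x\in\{-1,1\}^N$, with $+1$ meaning true. Adding fewer than $\ell$ variables, each with a unit clause, we may assume that $\ell$ divides $N$. Apply (b), and carry out the following steps, with the stated time limits, for each resulting formula. It suffices to prove success for one that $x$ satisfies; such a formula has no other satisfying assignment.

*Step 1: encoding.* Split the variables into blocks of length $\ell$, and write $x^{(k)}$ for block $k$. For $S\subseteq\{1,\ldots,\ell\}$, let $\chi_S(a)=\prod_{i\in S}a_i$. A circuit with $O_{\delta,\ell}(N)$ conjunctions and negations computes the formula and all the signs $\chi_S(x^{(k)})$. We convert it into constraints, in the manner of Schaefer (1978).

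Negation changes the sign of a literal. For a conjunction of literals $a$ and $b$, introduce four new variables and the constraints
$$
(w,u,-a),\qquad(w,v,-b),\qquad(a,v,t).
$$
Checking the four values of $(a,b)$ shows that these force $w=a\wedge b$, $u=a\wedge\neg b$, $v=\neg a\wedge b$ and $t=\neg a\wedge\neg b$. To force the literal $a$ that represents the formula to be true, introduce two new variables and the constraints $(a,u,v)$ and $(-u,v)$. These force $u=v=-1$ and $a=1$. To copy a literal $a$, introduce a new variable $u$ and the constraint $(-a,u)$.

Make the same constant number of copies of each $\chi_S(x^{(k)})$, enough that the copies form at least a fraction $1-\eta/2$ of all $d$ variables. No operation adds more constraints than variables. With the trivial constraints, we obtain a design $D$ that has exactly one solution $y$. Its dimension satisfies $N<p\leq K_1N$, where $K_1$ depends only on $\eta$ and $s$.

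*Step 2: simulation.* Let $\check y$ be the last $d$ coordinates of $\check\psi$, multiplied by $d^{1/2}/\log2$. Define the event
$$
\mathcal E=\{\|\check y-y\|^2\leq(1-\eta)d\}.
$$
Write $P$ and $Q$ for probabilities, including the estimator's random bits, when the $n$ subjects come from $P_{D,\psi_y}$ and $Q_D$. Markov's inequality gives $P(\mathcal E)\geq\eta$. By Proposition 2(ii) and the data processing inequality,
$$
27cp\geq\mathrm{KL}(P,Q)\geq P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2.
$$
Hence
$$
Q(\mathcal E)\geq\exp\{-(27cp+\log2)/\eta\}. \tag{S8}
$$

Under $Q_D$, a record consists of exponential durations with rational rates and discrete choices with rational probabilities. Their number has mean $O(\kappa)$ and a geometric tail. The estimator reads at most $2^{cp}$ digits of any duration, and $n$ is polynomial in $p$. By finite-precision inversion sampling, we can simulate its output under $Q$, within total variation distance $2^{-p^2}$, in time $2^{rcp}\mathrm{poly}(p)$ for an absolute constant $r$. We take $r$ large enough to cover the arithmetic on this output in Step 3.

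Choose a rational $c>0$ with $27cK_1/\eta\leq\delta\log2$ and $rcK_1\leq\delta$. One simulation then takes time $2^{\delta N}\mathrm{poly}(N)$. By (S8), for large $N$ it produces $\mathcal E$ with probability at least a constant multiple of $2^{-\delta N}$.

*Step 3: decoding.* Let $\bar y_{k,S}$ be the average of $\check y$ over the copies of $\chi_S(x^{(k)})$, and put
$$
f_k(a)=2^{-\ell}\sum_S\bar y_{k,S}\,\chi_S(a),\qquad a\in\{-1,1\}^\ell.
$$
For each block, list $H$ arguments with the largest values of $f_k$. Parseval's identity gives
$$
\nu_k:=\sum_a\{f_k(a)-I(a=x^{(k)})\}^2=2^{-\ell}\sum_S\{\bar y_{k,S}-\chi_S(x^{(k)})\}^2.
$$
On $\mathcal E$, Jensen's inequality shows that the average of $\nu_k$ over the blocks is at most $(1-\eta)/(1-\eta/2)\leq1-\eta/2$. At least a fraction $\eta/4$ of the blocks therefore have $\nu_k\leq1-\eta/4$. In such a block,
$$
f_k(x^{(k)})\geq1-(1-\eta/4)^{1/2}\geq\eta/8,
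$$
and at most $64/\eta^2$ other arguments have $f_k(a)\geq\eta/8$. So $x^{(k)}$ is on the list.

Enumerate the partial assignments that, in each block, either take an entry from the list or leave the block free. There are at most $(H+1)^{N/\ell}\leq2^{\delta N}$ of them. For each one that fixes at least $\eta N/4$ variables, run $\mathcal A$ on the remaining formula and verify its answer. On $\mathcal E$, one of these partial assignments agrees with $x$. Its remaining formula has exactly one satisfying assignment, so we recover $x$ with probability at least $1/2$.

*Step 4: running time.* Repeating Steps 2 and 3 independently $O(2^{\delta N})$ times finds $x$ with probability at least $1/2$. Including all the formulas from (b), the total time is at most
$$
\mathrm{poly}(N)\,2^{2\delta N}\left\{2^{\delta N}+2^{\delta N}2^{(s+\delta)(1-\eta/4)N}\right\}\leq\mathrm{poly}(N)\,2^{(s-s\eta/8)N}.
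$$
This contradicts the definition of $s$. $\square$

## S8 Proof of Theorem 5

Let $y$ be the only solution of $D$. Use (5) with $\psi=\psi_y$ and two changes. First, give $V_1$ the hazard $I(t<1)$. Second, let $S_t=(1,0,\ldots,0)^{\mathrm T}$ for $t<1$, and let $S_t$ equal a single uniform draw from the values for stratum $X$ for all $t\geq1$. Assumptions 1 and 3 hold as in §S6. The failure hazard lies in $[1/2,2]$, because it does so conditionally on this draw.

Subtracting $E\{G_j(\psi_y)\}=0$ from $E\{G_j(\psi)\}$ gives
$$
-mE\{G_j(\psi)\}=\omega_1(e^{\psi_1}-1)+\omega_2\{a_j(\psi)-\bar\theta_j\},
$$
where
$$
\omega_1=-E\{M_V(1)\min(V,1)\}=\int_0^1ue^{-2u}\,\mathrm du,\qquad\omega_2=-E\{M_V(1)(V-1)_+\}=e^{-2}.
$$
In the reference stratum, the right side of the first equation is $(\omega_1+\omega_2)(e^{\psi_1}-1)$. It follows that $\Delta(\psi)\leq Cm\max_j|E\{G_j(\psi)\}|$, and the argument after (S6) proves (3) with $\epsilon=1$. Section S2 uses neither the lower bound on $\lambda_V$ nor Assumption 2(ii), so it gives the stated risk of $\widetilde\psi$.

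For a subject who does not discontinue, the record does not involve $y$. For a subject who discontinues, the draw $S_1$ is not observed, and it affects the record only through $\exp(\psi_y^{\mathrm T}S_1)$. In a constraint with two or three literals, this factor equals $2$ with probability $1/2$ or $1/3$, respectively, and equals $1/2$ otherwise. In the reference stratum it equals $1$.

The true law of the data can thus be simulated from $D$ alone. Section S7 applies with $Q=P$, in which case (S8) holds for any $n$, and the simulation time is as before for $n=p^k$. $\square$

## S9 Proof of Theorem 6

Consider the test that rejects when $\max_j|P_nG_j(\psi)|>\epsilon/(2Bp)$ at $\psi=\widetilde\psi$. If $n\geq Cp\log p/\epsilon$, then (S2) gives $\Delta_n\leq\epsilon/(4Bp)$ with probability at least $7/8$ under either hypothesis. On this event, the statistic is at most $\epsilon/(4Bp)$ under the null. Under (6), it is at least $3\epsilon/(4Bp)$ at every $\psi\in\Psi$. The test is therefore accurate.

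Now use $\widehat\psi$ in place of $\widetilde\psi$. The argument under (6) is unchanged. Under the null, (S1) with $r=1$ and Assumption 2(iii) give
$$
\max_j|E\{G_j(\psi)\}|\leq C(\epsilon/p)\,p^{1/2}\|\psi-\psi^*\|.
$$
If $n\geq Cp^2\kappa/\epsilon$, then by Theorem 2 the right side at $\widehat\psi$ is at most $\epsilon/(4Bp)$ with probability at least $7/8$. This proves the second statement.

For the last statement, convert an arbitrary 3-CNF formula into a design by the conjunction and forcing constraints of §S7. The design has polynomial size, and has a solution exactly when the formula is satisfiable. Run an accurate polynomial-time test on $n$ subjects simulated from $Q_D$.

If there is no solution, $Q_D$ is an alternative by Proposition 2(i) and (iii), and the test rejects with probability at least $3/4$. If $y$ is a solution, $P_{D,\psi_y}$ is a null law. By Proposition 2(ii) and Pinsker's inequality, the two laws of the sample are then within total variation distance $\{27n\epsilon/(2\kappa)\}^{1/2}<1/8$, so the test rejects with probability at most $3/8$. The simulation error can be made negligible in polynomial time. Independent repetition then decides satisfiability with bounded error, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
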